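# Length and Number of the Linear Pieces of a Support Vector Machine Trained on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal vector of a Support Vector Machine (SVM) is the sum of two orthogonal terms, one of them proportional to the regularization parameter $C$. This predicts the effect of a change of $C$ for as long as the margin vectors and errors stay the same. We determine how far the prediction reaches, what should replace it afterwards, and how often it breaks.

We assume $N$ independent points with a Lipschitz density of compact support, and a continuously differentiable feature map of any dimension. We let $NC$ converge to a positive value at which the population margins cut both classes transversally. The interval of validity then has relative length of order $1/N$, and we compute its limit law. For small relative changes much larger than $1/N$, the prediction is wrong at first order. We give a single formula, computable from the solution at $C$, that is correct at first order both below and above this scale. Finally, suppose that transversality holds on a compact range of $NC$ and that the population margins move with the parameter, which is then automatic for the linear kernel. The number of intervals in that range, divided by $N$, converges in probability to an explicit positive constant.

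## 1 Introduction

Support Vector Machines (Cortes and Vapnik 1995) separate two classes by a hyperplane in a feature space. A parameter $C$ sets the price of violating the margin, and choosing it requires an understanding of how the hyperplane depends on it.

The local answer is due to Pontil and Verri (1998). The positive axis splits into finitely many intervals, and on each of them the normal vector is $w_1+Cw_2$, with $w_1$ and $w_2$ orthogonal. A small change of $C$ therefore moves the normal along $w_2$. This does not say how small the change must be, or what happens when it is larger.

Hastie et al. (2004) followed the solution across all the intervals and observed that their number is roughly proportional to the number $N$ of points. Gärtner, Jaggi, and Maria (2012) showed that in the worst case it is exponential. For related problems with random data there are upper bounds, of order $N\log N$ for regression quantiles (Portnoy 1991) and polynomial for the Lasso (Li and Singer 2018). Large sample expansions describe the solution at the scale $N^{-1/2}$, for the linear SVM (Koo et al. 2008) and for kernel machines with smooth losses (Hable 2012). That scale is too coarse to see a single interval.

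Our aim is to give sharp answers for random data, when $NC$ converges to a regular value in the sense of Definition 2. We obtain three results, none of which we have found in the literature.

- Theorem 1 gives the limit law of the interval around $C$, whose relative length is of order $1/N$.
- Theorem 2 extends the prediction of Pontil and Verri to changes that cross many intervals, where their formula fails.
- Theorem 3 proves the linear growth observed by Hastie et al., with its exact constant, on compact ranges of regular values on which the margins move.

Section 2 fixes the setting. Section 3 derives the theorems from two limit statements about the points near the margin, which are proved in the Appendix. Section 4 discusses what remains open.

## 2 Theoretical overview

We begin with facts that hold for every training set, and then introduce the random model.

### 2.1 Optimal separating hyperplane

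Let $\varphi$ map $\mathbb R^n$ into a separable Hilbert space $\mathcal H$. A labeled point is $z=(x,y)$ with $y=\pm1$, and we write $\varphi(z)=\varphi(x)$. For $\theta=(w,b)\in\mathcal H\times\mathbb R$ put
$$r_w(z)=y-w\cdot\varphi(z),\qquad e_\theta(z)=r_w(z)-b .$$
Given a training set $S=(z_1,\dots,z_N)$ containing both labels, we use the abbreviations $\varphi_i$, $r_i$, $e_i$. The SVM solves

**Problem P1.** Minimize $\ \frac12|w|^2+C\sum_i(y_ie_i)_+$.

The optimal $w=w(C)$ is unique. The Kuhn-Tucker conditions are
$$w=C\sum_i t_i\varphi_i,\qquad \sum_i t_i=0, \tag{1}$$
where
$$t_i=\mathbf 1\{y_i=1\}-\beta_i,\qquad \beta_i\in[0,1],\qquad \beta_i=1\text{ if }e_i<0,\qquad \beta_i=0\text{ if }e_i>0. \tag{2}$$
The usual Lagrange multipliers are $\alpha_i=Cy_it_i$.

If $q$ is the number of positive labels, then $\sum\beta_i=q$. The optimal offsets therefore form the interval $[r_{(q)},r_{(q+1)}]$ between two order statistics, which need not be a single point (Burges and Crisp 2000). We call it the *gap*. In P1 we always take $b=r_{(q+1)}$.

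**Definition 1.** A point is *low* if $e_i<0$. If fewer than $q$ points are low, the points with $e_i=0$ are *margin points*. All other points are *high*. The *pattern* at $C$ is this partition of $S$.

The errors are the high positive and the low negative points. A given pattern occurs at $C$ exactly when (1) and (2) can be solved, for some offset, with $e_i$ negative, zero, and positive on its three parts. These constraints are linear in $(C,w,b,\alpha)$, so each pattern occupies an interval.

Let $\Pi$ be the orthogonal projection on the span of the differences $\varphi_i-\varphi_j$ of margin points. On such an interval $\Pi w$ is constant, because $w\cdot(\varphi_i-\varphi_j)=y_i-y_j$. By (1), $(w-\Pi w)/C$ is constant too. This is the decomposition of Pontil and Verri:
$$w=w_1+Cw_2,\qquad w_1=\Pi w,\qquad Cw_2=w-\Pi w. \tag{3}$$

### 2.2 Removing points

For a sample $\eta$ and a *tilt* $(h,\ell)\in\mathcal H\times\mathbb R$, consider

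**Problem P2.** Minimize $\ \frac12|w|^2+C\big[\sum_{z_i\in\eta}(y_ie_i)_+-h\cdot w-\ell b\big]$.

Its optimality conditions are (2) and
$$w=C\Big(h+\sum t_i\varphi_i\Big),\qquad \ell+\sum t_i=0. \tag{4}$$
If points are removed from $S$, the solution of P1 solves P2 on the rest, with tilt equal to the sum of $t_i(\varphi_i,1)$ over the removed points. For integer $\ell$ the gap is defined as before, with $q$ equal to $\ell$ plus the number of positive labels in $\eta$, provided $0<q<|\eta|$.

**Lemma 1.** *Suppose $|\varphi_i|\le R$ for all $i$. Solutions of P2 for two tilts satisfy $|\Delta w|\le C(|\Delta h|+R|\Delta\ell|)$. In P1, $|w(C')-w(C)|\le NR|C'-C|$.*

*Proof.* By (2), $\Delta t_i\,\Delta e_i\ge0$. Summing and using (4) gives $|\Delta w|^2\le C(\Delta h\cdot\Delta w+\Delta\ell\,\Delta b)$. This suffices if $|\Delta b|\le R|\Delta w|$. Otherwise all the $\Delta e_i$ have the same strict sign, so $\sum|\Delta t_i|=|\Delta\ell|$, and the bound follows from (4). Finally, the solution at $C'$ solves P2 at $C$ with $\ell=0$ and $h=(C'/C-1)\sum t_i'\varphi_i$. ∎

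Each $r_i$, and hence each order statistic, changes by at most $R|\Delta w|$.

### 2.3 Random training sets

From now on we make two assumptions.

- The map $\varphi$ is continuously differentiable.
- The points of $S$ are independent, with a common density $p(x,y)$ that is Lipschitz in $x$ and has compact support $X$.

We let $R$ bound $\varphi$ and its derivative on a ball whose interior contains all the inputs. Constants denoted by $A$ do not depend on $N$.

**Definition 2.** A number $c>0$ is *regular* if the function $\frac12|w|^2+c\,\mathbb E(ye_\theta)_+$ has a minimizer $\theta_c=(w_c,b_c)$ with the following properties. Writing $e_c=e_{\theta_c}$ and $\Gamma_c=\{z\in X:e_c(z)=0\}$,

- $\nabla_xe_c\neq0$ on $\Gamma_c$;
- for each label, $\Gamma_c$ contains a point with that label where $p>0$.

On $\Gamma_c$ let $\nu=\nu_c$ be surface measure (counting measure if $n=1$) multiplied by $p/|\nabla_xe_c|$. Let $\nu_+,\nu_->0$ be the masses of the two labels. Two regular values are *separated* if $\nu_c(\Gamma_{c'})=\nu_{c'}(\Gamma_c)=0$.

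Cover $\Gamma_c$ by finitely many boxes with coordinates $(\xi,s)$, where $s=e_c$ and $\xi$ consists of $n-1$ of the coordinates of $x$. In a box, the law of $z$ is $\tilde p(\xi,s)\,d\xi\,ds$ with $\tilde p$ continuous, and $\nu=\tilde p(\xi,0)\,d\xi$. As $\theta\to\theta_c$, the function $e_\theta$ tends to $e_c$ in $C^1$. Replacing the coordinate $s$ by $e_\theta$ therefore gives
$$\mathbb P(|e_\theta|\le s)\le As\qquad(\theta\text{ near }\theta_c,\ s>0), \tag{5}$$
$$s^{-1}\,\mathbb E f(z,e_\theta/s)\to\iint f(z,\rho)\,d\nu\,d\rho\qquad(\theta\to\theta_c,\ s\downarrow0) \tag{6}$$
for every continuous $f$ of compact support. In particular $b_c$, which is a quantile of $r_{w_c}$, is unique.

Fix a bounded set containing the unit balls around all the $\theta_c$ under consideration. This is possible on bounded ranges of $c$, since $|w_c|\le cR$ and $|b_c|\le1+cR^2$. Let $\Delta(\eta)$ be the supremum over this set of
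$$\Big|N^{-1}\sum_{z\in\eta}(ye_\theta)_+-\mathbb E(ye_\theta)_+\Big|.$$
These functions of $z$ are uniformly bounded and equicontinuous on $X$, so $\Delta(S)\to0$ in probability. Choose $\varepsilon_N\to0$ with $N\varepsilon_N\to\infty$ and $\mathbb P(\Delta(S)\le\varepsilon_N/4)\to1$.

Let $\mathcal G$ be the event $\Delta(S)\le\varepsilon_N$, and call $\eta$ *good* if $\Delta(\eta)\le2\varepsilon_N$. Removing a bounded number of points changes $\Delta$ by $O(1/N)$. On $\mathcal G$, for large $N$, it therefore always leaves a good sample.

**Lemma 2.** *Let $c$ be regular and $NC\to c$. Uniformly over good samples and bounded tilts, P2 is solvable for large $N$, and all its solutions tend to $\theta_c$.*

*Proof.* The objective of P2 converges to that of Definition 2, uniformly on the unit ball around $\theta_c$. The latter exceeds its minimum by at least $\frac12|w-w_c|^2$, and $b_c$ is unique. Hence its infimum on any small sphere around $\theta_c$ exceeds its minimum. By convexity, for large $N$ solutions of P2 exist and lie inside that sphere. ∎

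## 3 Mathematical properties

Throughout this section $c$ is regular and $C=C_N$ is a deterministic sequence with $NC\to c$.

### 3.1 The points near the margin

Put $\rho_i=Ne_i$. For $L>0$, the *window* at $C$ consists of the $k\ge1$ points with $\rho_i=0$, with their $\beta_i$, and of the $j$ points with $0<|\rho_i|\le L$, with their $\rho_i$. Each group is listed in random order.

To describe the limit of the window, let
$$D(z_1,\dots,z_k)=\det\big[(\varphi_i-\varphi_k)\cdot(\varphi_l-\varphi_k)\big]_{i,l<k},\qquad Z=\sum_{k\ge1}\frac{c^{k-1}}{k!}\int D\,d\nu^k,$$
with $D=1$ for $k=1$. The sum is finite because $D\le(2R)^{2k-2}$. Let
$$Q_k=\Big\{\beta\in[0,1]^k:\ \sum\beta_i\in\{0,\dots,k-1\}\Big\}.$$
We give $Q_k$ the probability measure equal to $d\beta_1\cdots d\beta_{k-1}$ on each slice. Note that $Q_1=\{0\}$.

**Definition 3.** The *limit configuration* consists of

- points $z_1,\dots,z_k$, where $(k,z_1,\dots,z_k)$ has law $c^{k-1}D\,d\nu^k/(k!\,Z)$;
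- given these points, a uniform $\beta\in Q_k$;
- an independent Poisson process of pairs $(z,\rho)$ with intensity $d\nu\,d\rho$.

Determinant weights of this kind are known for the observations interpolated by a regression quantile (Koenker and Bassett 1978; Knight 2008). They also define volume sampling and its extensions (Dereziński and Warmuth 2018; Tremblay et al. 2021). Here they supply the initial condition from which we follow the solution as $C$ varies.

We need the following two facts, which are proved in the Appendix.

**Proposition 1.** *For each $L$, the window converges in distribution to the part of the limit configuration with $|\rho|\le L$. For two separated values the convergence is joint, and the limits are independent.*

**Proposition 2.** *If $s\downarrow0$ and $Ns\to\infty$, then for every continuous $f$ of compact support*
$$\frac1{Ns}\sum_i f(z_i,e_i/s)\to\iint f\,d\nu\,d\rho\quad\text{in probability.}$$

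### 3.2 Dependence on the regularization parameter

#### 3.2.1 The length of an interval

We first reduce the motion of the solution to a finite problem. Fix $\tau>0$ and $L>2cR^2\tau$, and let $C'=Ce^{\sigma/N}$ with $0\le\sigma\le\tau$. By Lemma 1, for large $N$ every $e_i$ changes by less than $L/N$. Only the points of the window can therefore change class.

Let $d=k+j$ be the number of these points and $K$ their Gram matrix. Regard $\rho$, $\beta$, and $y$ as vectors in $\mathbb R^d$. From (1),
$$w(C')=e^{\sigma/N}w(C)-C'\sum_{i\le d}(\beta_i'-\beta_i)\varphi_i .$$
Since $w\cdot\varphi_i=y_i-b-\rho_i/N$, we get, up to a constant independent of $i$,
$$Nr_i'=e^{\sigma/N}\rho_i-N(e^{\sigma/N}-1)y_i+NC'\big(K(\beta'-\beta)\big)_i. \tag{7}$$
This leads to

**Problem P3.** Minimize $\ \frac c2(\beta'-\beta)\cdot K(\beta'-\beta)+(\rho-\sigma y)\cdot\beta'$ subject to $\beta'\in[0,1]^d$ and $\sum\beta_i'=\sum\beta_i$.

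The gradient $\rho'=\rho-\sigma y+cK(\beta'-\beta)$ is the same at all solutions. A feasible $\beta'$ is optimal if and only if there is a number $\mu$ such that $\beta_i'=1$ where $\rho_i'<\mu$ and $\beta_i'=0$ where $\rho_i'>\mu$. Definition 1, with $\rho'$ in place of $r$ and $\sum\beta_i$ in place of $q$, assigns a pattern to P3.

By (7), the pattern of the window at $C'$ is exactly that of P3 with $(\rho,\sigma,c)$ replaced by $(e^{\sigma/N}\rho,\ N(e^{\sigma/N}-1),\ NC')$.

Let $\mathcal N_N[\sigma_1,\sigma_2]$ be the number of patterns of P1 that occur for $\sigma_1\le\sigma\le\sigma_2$, minus one. Let $\mathcal N[\sigma_1,\sigma_2]$ be the same quantity for P3 on the limit configuration. Since patterns occupy intervals, both counts add over adjacent ranges.

**Lemma 3.** *For $0\le\sigma_1<\sigma_2\le\tau$, $\mathcal N_N[\sigma_1,\sigma_2]$ converges in distribution to $\mathcal N[\sigma_1,\sigma_2]$. For two separated values the convergence is joint, with independent limits. Almost surely, each pattern counted in the limit occupies an interval of positive length.*

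*Proof.* In the limit configuration, condition on the positions of the points, the signs of the $\rho_i$, and $\sum\beta_i$. Put $g=\rho-cK\beta$.

For a pattern $\pi$ with margin set $I$, let $\mathcal C_\pi\subset\mathbb R^d$ be the polyhedron of all vectors $\rho'-cK\beta'$ such that $\beta'$ is feasible and, for some $\mu$,

- $\beta_i'=1$ and $\rho_i'\le\mu$ at the low points;
- $\beta_i'=0$ and $\rho_i'\ge\mu$ at the high points;
- $\rho_i'=\mu$ on $I$.

If $\pi$ occurs at $\sigma$, then $g-\sigma y\in\mathcal C_\pi$. There are two cases.

Suppose that $I$ is empty or that its feature vectors are affinely independent. The equalities above leave $d$ degrees of freedom to $(\rho',\beta')$, and the map to $\rho'-cK\beta'$ is invertible. Then $\mathcal C_\pi$ has interior points. At these all the inequalities can be taken strict, including $0<\beta_i'<1$ on $I$, and the pattern is $\pi$.

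Otherwise there is $\lambda\ne0$, supported on $I$, with $\sum\lambda_i=0$ and $\sum\lambda_i\varphi_i=0$. Then $\mathcal C_\pi\subset\lambda^\perp$. Also $y\in\lambda^\perp$, because $y_i=w_c\cdot\varphi_i+b_c$ on $\Gamma_c$.

The segment $g-[\sigma_1,\sigma_2]y$ meets $\mathcal C_\pi$ exactly when $g$ lies in the convex set $\mathcal C_\pi+[\sigma_1,\sigma_2]y$. In the second case this set is null. In the first case its boundary is null, and its interior is $\operatorname{int}\mathcal C_\pi+[\sigma_1,\sigma_2]y$. These sets are invariant under adding constant vectors. Since $D>0$ almost surely, the same invertibility shows that $g$ has a density modulo constant vectors. Hence, almost surely, for every $\pi$ the segment either misses $\mathcal C_\pi$ or meets its interior. This proves the last assertion.

By Proposition 1 and Skorokhod's representation, we may suppose that the windows converge almost surely. If $\pi$ occurs for infinitely many $N$, a convergent subsequence of $(\sigma,\beta')$ in (7) shows that the limit segment meets $\mathcal C_\pi$. Conversely, suppose that the segment meets the interior of $\mathcal C_\pi$. An invertible linear system then has a solution satisfying strict inequalities. This persists under small perturbations, so $\pi$ occurs for all large $N$. The two counts are thus eventually equal. ∎

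We can now compute the probability that no change occurs. For $k\ge2$ points of $\Gamma_c$ with $D>0$, let $\Pi$ project on the span of their differences. Define $a\in\mathbb R^k$, $u\in\mathcal H$, and $\Lambda\ge0$ by
$$\Pi w_c=\sum_i a_i\varphi_i,\quad \sum_i a_i=0,\qquad u=w_c-\Pi w_c,\qquad \Lambda=\int|u\cdot(\varphi(z)-\varphi_1)|\,\nu(dz).$$
Let $\Psi_k(a)$ be the probability that $\beta+a\in[0,1]^k$ for $\beta$ uniform on $Q_k$. Let $E_+$, $E_-$, and $B$ be independent, with $E_\pm$ exponential of rates $\nu_\pm$ and $B$ Bernoulli of mean $\nu_-/(\nu_++\nu_-)$. Put
$$F_c(\tau)=\frac1Z\Big[(\nu_++\nu_-)\,\mathbb P(E_-+BE_+>2\tau)+\sum_{k\ge2}\frac{c^{k-1}}{k!}\int D\,\Psi_k(\tau a/c)\,e^{-\tau\Lambda}\,d\nu^k\Big], \tag{8}$$
$$\kappa(c)=\frac2Z\Big[2\nu_+\nu_-+\sum_{k\ge2}\frac{c^{k-1}}{k!}\int D\,\Lambda\,d\nu^k\Big]. \tag{9}$$

**Theorem 1.** *Let $c$ be regular and $NC\to c$. For $s,t\ge0$, the probability that the pattern is constant on $[Ce^{-s/N},Ce^{t/N}]$ tends to $F_c(s+t)$. The function $F_c$ is continuous and decreases from $1$ to $0$, and $-F_c'(0)=\kappa(c)\in(0,\infty)$.*

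*Proof.* Replacing $C$ by $Ce^{-s/N}$, we may take $s=0$ and $t=\tau$. By Lemma 3 we must compute $\mathbb P(\mathcal N[0,\tau]=0)$.

If $k=1$, there are no margin points, and the point with $\rho=0$ is high. While the pattern lasts, $\beta'=\beta$ and $\rho'=\rho-\sigma y$. It ends when the lowest high positive point meets the highest low negative point. Their distance has the law of $E_-+BE_+$, and it decreases at speed $2$. This gives the first term of (8).

If $k\ge2$, substitution in P3 shows that, while the pattern lasts,
$$\beta_i'=\beta_i+\sigma a_i/c\quad(i\le k),\qquad \rho_i'-\mu=\rho_i-\sigma\,u\cdot(\varphi_i-\varphi_1)\quad(i>k).$$
The multipliers stay in the cube up to time $\tau$ with probability $\Psi_k(\tau a/c)$. Independently, no Poisson point reaches the margin with probability $e^{-\tau\Lambda}$. This proves (8).

Continuity follows by dominated convergence. So does $F_c(\infty)=0$, because $a=0$ implies $\Lambda=\int|y-y_1|\,d\nu>0$.

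It remains to differentiate $ZF_c$ at $0$. The first term contributes $-2\nu_+\nu_-$. The exponentials contribute $-\Sigma$, where $\Sigma$ is the sum in (9), which is finite since $\Lambda$ is bounded.

For $k=2$ we have $\Psi_2(a)=(1-|a_1|)_+$ and $D|a_1|=|y_1-y_2|$. This contributes $-2\nu_+\nu_-$ again.

For $k\ge3$ the $\beta_i$ are uniform and pairwise independent. Hence $(1-\Psi_k(\tau a))/\tau$ is bounded by $\sum|a_i|$ and tends to it as $\tau\to0$. Let $\omega$ be the component of $\varphi_k-\varphi_1$ orthogonal to the differences of the first $k-1$ points, and let $D^-$ and $u^-$ refer to those points. Then
$$D=D^-|\omega|^2,\qquad a_k|\omega|^2=w_c\cdot\omega=u^-\cdot(\varphi_k-\varphi_1).$$
So $D|a_k|=D^-|u^-\cdot(\varphi_k-\varphi_1)|$, both sides being zero where $D=0$. By symmetry and dominated convergence, the factors $\Psi_k$ with $k\ge3$ contribute $-\Sigma$ in total. The four contributions give (9). ∎

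#### 3.2.2 Prediction beyond the interval

For $\delta\ne0$, consider the band of points with $|e_i|\le|\delta|$ at $C$, and let $\hat\varphi$ be the mean of their feature vectors. Define
$$\hat T_\delta=\frac1{2N|\delta|}\sum_{|e_i|\le|\delta|}(\varphi_i-\hat\varphi)\otimes(\varphi_i-\hat\varphi),\qquad \hat v_\delta=(\mathrm{Id}+NC\,\hat T_\delta)^{-1}w(C). \tag{10}$$
The operator $\hat T_\delta$ is a band estimate of a Hessian, like that of Powell (1991) in quantile regression. Here the width of the band is tied to the step. The population counterparts are
$$T=\int(\varphi-\bar\varphi)\otimes(\varphi-\bar\varphi)\,d\nu,\qquad v_c=(\mathrm{Id}+cT)^{-1}w_c,$$
where $\bar\varphi$ is the average of $\varphi$ under the normalized $\nu$. For the linear kernel, the Hessian is written as an integral over the margin by Koo et al. (2008).

**Theorem 2.** *Let $c$ be regular and $NC\to c$. Let $\delta=\delta_N\neq0$ be deterministic and tend to $0$, and put $C'=Ce^\delta$.*

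*(a) If $N|\delta|\to0$ or $N|\delta|\to\infty$, then*
$$w(C')=w(C)+\delta\,\hat v_\delta+o_P(\delta).$$

*(b) If $N|\delta|\to\infty$, then $\hat v_\delta\to v_c$ in probability, and the prediction based on (3) has error*
$$|w(C')-w_1-C'w_2|\ \ge\ \Big(\frac{c\,v_c\cdot Tv_c}{|w_c|}-o_P(1)\Big)|\delta|,$$
*where $w_1$ and $w_2$ are computed at $C$, and $v_c\cdot Tv_c>0$.*

*Proof.* Let first $N|\delta|\to0$. By Theorem 1, with probability tending to one the pattern is the same at $C$ and $C'$, and then
$$w(C')-w(C)=(e^\delta-1)(w-\Pi w).$$
By Proposition 1, with probability tending to one the band contains only the $k$ points with $e_i=0$, and these are the margin points if $k\ge2$. The sum in (10) then has the same range as $\Pi$. Its nonzero eigenvalues are bounded below in probability, because $D>0$ in the limit. Since $C/|\delta|\to\infty$, we obtain $\hat v_\delta=w-\Pi w+o_P(1)$.

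Now let $N|\delta|\to\infty$. Put
$$v=\frac{w(C')-w(C)}\delta,\qquad \psi(z)=v\cdot\varphi(z)+\frac{b(C')-b(C)}\delta .$$
By Lemma 1 both quotients are bounded. The random function $\psi$ thus lies in a fixed compact set of continuous functions on $X$.

We have $e_i'=e_i-\delta\psi(z_i)$. So $\beta_i'$ lies between $\mathbf 1\{e_i<\delta\psi(z_i)\}$ and $\mathbf 1\{e_i\le\delta\psi(z_i)\}$, and $\beta_i$ lies between $\mathbf 1\{e_i<0\}$ and $\mathbf 1\{e_i\le0\}$. Replace $\psi$ by the nearest element of a finite $\varepsilon$-net, and the indicators by continuous ramps of width $\varepsilon$. This encloses $\beta_i'-\beta_i$ between two members of a finite family of continuous, compactly supported functions of $(z_i,e_i/|\delta|)$, whose integrals differ by $O(\varepsilon)$. Proposition 2 then gives
$$\frac1{N\delta}\sum_i(\beta_i'-\beta_i)\chi(z_i)=\int\chi\,\psi\,d\nu+o_P(1) \tag{11}$$
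for continuous $\chi\ge0$, and hence for all continuous $\chi$. It also holds for $\chi=\varphi$, which is a uniform limit on $X$ of finite-dimensional maps.

For $\chi=1$ the left side of (11) vanishes, so $\psi=v\cdot(\varphi-\bar\varphi)+o_P(1)$. By (1),
$$e^{-\delta}w(C')-w(C)=-C\sum_i(\beta_i'-\beta_i)\varphi_i .$$
Dividing by $\delta$ and using (11) with $\chi=\varphi$ gives $v-w_c=-cTv+o_P(1)$. Thus $v\to v_c$. The same approximations in Proposition 2 give $\hat T_\delta\to T$ in operator norm, so $\hat v_\delta\to v_c$. This proves (a) and the first claim of (b).

The error bound comes from orthogonality itself. By (3), the vector $Cw_2$ lies on the sphere with center $w/2$ and radius $|w|/2$. On the other hand,
$$|v_c-w_c/2|^2=|w_c|^2/4-c\,v_c\cdot Tv_c .$$
Hence $|v-Cw_2|\ge c\,v_c\cdot Tv_c/|w_c|-o_P(1)$. The bound follows because $w(C')-w_1-C'w_2=\delta(v-Cw_2)+O(\delta^2)$.

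Finally, if $v_c\cdot Tv_c=0$, then $v_c=w_c$, and $w_c\cdot\varphi$ is constant $\nu$-almost everywhere. This is impossible, since $w_c\cdot\varphi=y-b_c$ on $\Gamma_c$ and $\nu$ charges both labels. ∎

#### 3.2.3 The number of intervals

**Theorem 3.** *Let $0<c_1<c_2$. Suppose that every $c\in[c_1,c_2]$ is regular and that almost every pair of such values is separated. Let $B_N$ be the number of intervals of constant pattern that meet $[c_1/N,c_2/N]$. Then*
$$\frac{B_N}N\to\int_{c_1}^{c_2}\kappa(c)\,\frac{dc}c\qquad\text{in probability.}$$

*Proof.* We first show that $\mathbb E\,\mathcal N[0,1]=\kappa(c)$, by the argument of Korolyuk's theorem (Daley and Vere-Jones 2003). Divide $[0,1]$ into $2^l$ equal closed parts. By Lemma 3, and Theorem 1 applied at its left end, each part contains a change with probability $1-F_c(2^{-l})$. The limit patterns occupy intervals of positive length, so the number of parts containing a change increases to $\mathcal N[0,1]$. By monotone convergence,
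$$\mathbb E\,\mathcal N[0,1]=\lim_l2^l\big(1-F_c(2^{-l})\big)=\kappa(c).$$

Cut the range of $\log C$ into consecutive steps of length $1/N$, the last of which may overshoot. Let $Y_N(c)$ be the number of changes in the step containing $\log(c/N)$, multiplied by $\mathbf 1_{\mathcal G}$.

We have $Y_N(c)\le3^W$, where $W$ is the size of a window of fixed width at the left end of the step. By Lemma 4 of the Appendix, $\mathbb EY_N(c)^4$ is bounded. The bound is uniform in $c$. Otherwise it would fail along a convergent sequence of values of $NC$, to which that lemma applies.

Lemma 3 and uniform integrability now give $\mathbb EY_N(c)\to\kappa(c)$ for every $c$. They also give $\mathbb EY_N(c)Y_N(c')\to\kappa(c)\kappa(c')$ for almost every pair. By dominated convergence,
$$\int_{c_1}^{c_2}Y_N(c)\,\frac{dc}c\to\int_{c_1}^{c_2}\kappa(c)\,\frac{dc}c\quad\text{in mean square.}$$
On $\mathcal G$ the left side differs from $(B_N-1)/N$ only through the last step, that is, by $O_P(1/N)$. ∎

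#### 3.2.4 The linear kernel and an example

For $\varphi(x)=x$, *any two distinct regular values are separated*. To see this, put $t_c=\mathbf 1\{y=1\}-\mathbf 1\{e_c<0\}$, so that $w_c=c\,\mathbb E[t_cx]$ and $\mathbb Et_c=0$.

If $c$ and $c'$ are not separated, they share a margin hyperplane, say the positive one. Then $(w_{c'},b_{c'}-1)=\lambda(w_c,b_c-1)$. The inequality $\mathbb E(t_c-t_{c'})(e_c-e_{c'})\ge0$ gives $(1-\lambda)(1/c-\lambda/c')\le0$, so $\lambda>0$. The two solutions therefore have the same positive errors, and so their negative errors have equal probability. The negative margins are parallel and cut their class, which forces $\lambda=1$. Then $c=c'$, because $w_c\ne0$.

As an example, let $p(x,-1)=p(-x,1)$, where $p(\cdot,1)$ is positive exactly on an open ball containing the origin. Suppose that $\bar x=\mathbb E[yx]\ne0$. Then $w_c\neq0$, and by symmetry we may take $b_c=0$. If the hyperplane $w_c\cdot x=1$ misses the ball, all points are errors. In that case $w_c=c\bar x$ and $c|\bar x|^2=\mathbb E[y\,w_c\cdot x]\le1$. So every $c>|\bar x|^{-2}$ is regular, and the three theorems apply throughout that range.

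When $n=1$, the set $\Gamma_c$ consists of two points $x_+$ and $x_-$. Only $k\le2$ occurs, $\Lambda=0$, and (9) becomes
$$\kappa(c)=\frac{4\nu_+\nu_-}{\nu_++\nu_-+c\,\nu_+\nu_-(x_+-x_-)^2}.$$

### 3.3 Nonlinear kernels

None of the proofs depends on the dimension of $\mathcal H$. Polynomial and Gaussian kernels have continuously differentiable feature maps, so the theorems cover them at regular values. For these kernels, regularity and the separation required in Theorem 3 remain assumptions.

The prediction (10) needs only kernel evaluations. Let $\tilde K$ be the Gram matrix of the vectors $\varphi_i-\hat\varphi$ in the band. Let $\tilde k(x)$ and $\tilde f$ list their dot products with $\varphi(x)$ and with $w$. The matrix inversion identity gives
$$\hat v_\delta\cdot\varphi(x)=w\cdot\varphi(x)-\tilde k(x)\cdot\Big(\tilde K+\frac{2|\delta|}C\,\mathrm{Id}\Big)^{-1}\tilde f .$$

## 4 Conclusions

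For random data at a regular value of $NC$, the orthogonal decomposition describes the solution over relative changes of $C$ of order $1/N$, with limit law (8). Over larger changes that still tend to zero, the solution moves along a different direction. Formula (10) is correct at first order on both sides of this scale. At the scale $1/N$ itself we make no such claim for (10), and the motion is described by Problem P3. When the margins move with the parameter, there are asymptotically $\kappa(NC)\,N$ intervals per unit of $\log C$.

We have not treated the regimes $NC\to0$ and $NC\to\infty$, the second of which includes fixed $C$. In particular, Theorem 3 counts the intervals in a compact range of $NC$ and not along the whole axis.

## Appendix

We prove two bounds, then show that the law of the gap is asymptotically unaffected by a tilt, and finally deduce Propositions 1 and 2. As before, $c$ is regular and $NC\to c$. For integer $\ell$ we write $G(\eta;h,\ell)$ for $N$ times the length of the gap of P2, and set it to zero if the gap is undefined.

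### A.1 Two bounds

**Lemma 4.** *Let $W$ be the number of points in the window. For all $L,\vartheta>0$ there is $A$ such that, for large $N$, $\mathbb P(W>j,\ \mathcal G)\le A\vartheta^j$ for every $j\ge1$.*

*Proof.* If $W>j$, we can remove $j$ points of the window and leave a sample $\eta$ that contains a point with $e_i=0$. At the cost of a factor $\binom Nj$, take the removed points to be $z_1,\dots,z_j$. Condition on $\eta$.

The tilt lies in $j\mathcal K$, where $\mathcal K$ is the closed convex hull of $\pm(\varphi(X),1)$, a compact set. Cover $\mathcal K$ by $A_\varepsilon$ sets of diameter $\varepsilon$. In each dilated set choose a tilt for which P2 on $\eta$ is solvable, if there is one. By Lemma 1, $w$ is within $O(\varepsilon j/N)$ of one of the resulting normals.

By (4), $b$ is an order statistic of the residuals of $\eta$, of rank within $j+1$ of the number of positive labels in $\eta$. Thus $\theta$ is within $O(\varepsilon j/N)$ of one of at most $A_\varepsilon(2j+3)$ points $\theta^\circ$ determined by $\eta$. On $\mathcal G$, for small $\varepsilon$, that point is close enough to $\theta_c$ for (5) to apply.

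Each removed point has $|e_{\theta^\circ}|\le(L+O(\varepsilon j))/N$. Using $\binom Nj\le(eN/j)^j$, we get
$$\mathbb P(W>j,\ \mathcal G)\le A_\varepsilon(2j+3)\big(A'(L/j+\varepsilon)\big)^j,$$
with $A'$ independent of $\varepsilon$. It suffices to take $\varepsilon$ small. ∎

**Lemma 5.** *Fix integers $d\ge0$ and $\ell$, and let $\eta$ consist of $N-d$ independent points. Then $\mathbb E[G(\eta;h,\ell)^4;\ \eta\text{ good}]$ is bounded for large $N$, uniformly for bounded $h$.*

*Proof.* Let $U$ be the set of negative points $z$ with $r_w(z)$ in the open gap, and let $\pi_U$ be its probability given $\eta$. Add four independent points to $\eta$. If all four fall in $U$, then (2) and (4) hold with the same $w$, with $b=r_{(q)}$, and with $t_i=0$ at the new points. These are then exactly the points of ranks $q+1,\dots,q+4$ in the enlarged problem. By exchangeability,
$$\mathbb E\,\pi_U^4\le\binom{N-d+4}4^{-1}.$$
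For good $\eta$ and large $N$, Lemma 2 and (6) give $\pi_U\ge\nu_-G/(2N)$. ∎

### A.2 The gap does not feel the tilt

In this subsection and the next, the index $a$ runs over one regular value $c_a$ or over two separated ones, and $NC_a\to c_a$. We write $e_a$, $\Gamma_a$, $\nu_a$ for the corresponding objects, and $t_a=\mathbf 1\{y=1\}-\mathbf 1\{e_a<0\}$. The two subsections are to be read first for one value. The proofs for two values use Proposition 1 for one value.

**Lemma 6.** *Fix $h_a\in\mathcal H$, and points $\zeta_1,\dots,\zeta_d$ where $p>0$ and no $e_a$ vanishes. Put $\ell_a=\sum_it_a(\zeta_i)$, and let $\eta$ consist of $N-d$ independent points. For every bounded Lipschitz function $\chi$,*
$$\mathbb E\chi\big((G_a(\eta;h_a,\ell_a))_a\big)-\mathbb E\chi\big((G_a(S;0,0))_a\big)\to0 .$$

*Proof.* **Step 1: adding points.** Let $B_i$ be a closed ball of small radius $\varepsilon$ around $\zeta_i$ on which no $e_a$ vanishes. Add to $\eta$ independent points $\zeta_i'$ drawn from $p$ conditioned on $B_i$, and permute the result at random.

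With respect to the law of $S$, the enlarged sample has as density the U-statistic with kernel $\prod_i\mathbf 1_{B_i}/\mathbb P(B_i)$. This tends to $1$ in mean, so the two laws are $o(1)$ apart in total variation.

For good $\eta$ and large $N$, Lemma 2 shows that the enlarged sample, with tilt $\big(h_a-\sum_it_a(\zeta_i)\varphi(\zeta_i'),\,0\big)$, has the same solutions as the original problem. Replacing $\zeta_i'$ by $\zeta_i$ in this tilt changes $G_a$ by $O(\varepsilon)$, by Lemma 1. It is therefore enough to treat $d=0$ and $\ell_a=0$, with arbitrary fixed $h_a$.

**Step 2: moving points.** For two values, let $U$ be a small open neighborhood of $\Gamma_1\cap\Gamma_2$. For one value, let $U$ be empty. The sets $\Gamma_a\setminus U$ are compact, disjoint, and Lebesgue null. On them consider the field $-c_a(h_a\cdot\varphi)\nabla e_a/|\nabla e_a|^2$. Extending it, cutting it off, and smoothing it gives a smooth field $V$ of compact support such that
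$$|\nabla e_a\cdot V+c_ah_a\cdot\varphi|\le\varepsilon\ \text{ on }\Gamma_a\setminus U,\qquad \mathbb E|V|\le\varepsilon,\qquad |V|\le A, \tag{12}$$
with $A$ independent of $U$ and $\varepsilon$. Let $S'$ be obtained from $S$ by moving each $x_i$ to $x_i+V(z_i)/N$.

The laws of $S$ and $S'$ are $o(1)$ apart in total variation. Indeed, for large $N$ the move is a diffeomorphism, which pulls $p$ back to
$$p_N=p(x+V/N,y)\det(\mathrm{Id}+\nabla V/N).$$
The function $N|p_N-p|$ is uniformly bounded and vanishes off a fixed compact set. It tends to zero almost everywhere on $\{p=0\}$, because $p$ is differentiable almost everywhere and has zero gradient there. It dominates $N(\sqrt{p_N}-\sqrt p)^2$, which also tends to zero where $p>0$. Hence $N\int(\sqrt{p_N}-\sqrt p)^2\to0$, and the Hellinger distance between the product laws tends to zero.

**Step 3: comparing gaps.** Fix $a$ and drop it from the notation. Suppose that the problem on $S$ with tilt $(h,0)$ has a gap of positive length, so that each $\beta_i$ is $0$ or $1$. With the same $t_i$, put $w'=C\sum t_i\varphi(z_i')$.

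By (12) and the law of large numbers, $w'=w-Ch+O(\varepsilon/N)$ with probability tending to one. Together with Lemma 2, this gives
$$N\big(r_{w'}(z_i')-r_w(z_i)\big)=c\,h\cdot\varphi(z_i)+\nabla e_c(z_i)\cdot V(z_i)+O(\varepsilon)+o(1), \tag{13}$$
uniformly in $i$. The right side is bounded by a constant $A'$ independent of $U$ and of $\varepsilon\le1$.

Points whose residual is farther than $A'/N$ from the gap therefore stay on their side of it. A point outside $U$ whose residual is within $A'/N$ of the gap lies within $o(1)$ of $\Gamma_c\setminus U$. For such a point (13) is $O(\varepsilon)+o(1)$.

Suppose that no point of $U$ has its residual within $A'/N$ of the gap. After the move, the points with $\beta_i=0$ exceed those with $\beta_i=1$ by at least $(G(S;h,0)-O(\varepsilon)-o(1))/N$. If this is positive, (1) and (2) show that $w'$ solves P1 on $S'$. In every case
$$G(S';0,0)\ge G(S;h,0)-O(\varepsilon)-o(1).$$
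Starting instead from the multipliers of P1 on $S'$ gives the reverse inequality, under the corresponding condition on the points of $U$.

For one value there is no such condition. For two values we must bound the probability that it fails. By Lemma 1, the tilt moves the residuals and the ends of the gap by $O(1/N)$. By Lemma 5, the untilted gap has length $O_P(1/N)$. Except with small probability, a failure thus puts a point of a slightly larger closed neighborhood of $\Gamma_1\cap\Gamma_2$ in an untilted window of large fixed width, for $S$ or for $S'$. The intersection is $\nu_a$-null. By Proposition 1 for one value and Step 2, the upper limit of this probability tends to zero as $U$ shrinks. Choosing $U$ and $\varepsilon$ small completes the proof. ∎

### A.3 Proof of Proposition 1

Fix the sizes $(k_a,j_a)$ of the windows, let $d=\sum_a(k_a+j_a)$, and let $f$ be a bounded continuous function of windows of these sizes. For two values, assume that $f$ vanishes when some point is near $\Gamma_1\cap\Gamma_2$.

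On $\mathcal G$, the points of window $a$ are within $o(1)$ of $\Gamma_a$. By a partition of unity, we may assume that $f$ confines each of them to one coordinate box $(\xi,s)$ of section 2.3. For two values we take the box so small that the other function $e_{a'}$ has no zero on its closure.

By exchangeability, we may take the points of the windows to be $z_1,\dots,z_d$ in prescribed roles, and multiply by
$$\frac{N(N-1)\cdots(N-d+1)}{\prod_ak_a!\,j_a!}. \tag{14}$$
Requiring the remaining sample $\eta$ to be good changes the total by at most $\sup|f|\cdot\mathbb P(\mathcal G^c)=o(1)$. Fix a good $\eta$. The estimates below are uniform in it.

**Parametrization.** Take as parameters the $\xi_i$ and, for each $a$, a vector $\beta\in Q_{k_a}$, an offset $b_a$, and the $j_a$ nonzero numbers $\rho_i\in[-L,L]$. These determine the multipliers $t_{a,i}$ of all $d$ points in problem $a$. For the points of window $a$ they are given by (2). For those of the other window they equal the constant value of $t_a$ on the box.

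Put
$$h_a(s)=\sum_{i\le d}t_{a,i}\,\varphi(z(\xi_i,s_i)),\qquad \ell_a=\sum_{i\le d}t_{a,i}\in\mathbb Z,$$
and let $w_a(s)$ solve P2 on $\eta$ with this tilt. By (1), (2), and (4), the windows are the prescribed ones if and only if, for each $a$, two conditions hold:

1. For every $i$ in window $a$, with $\rho_i=0$ for the first $k_a$ points,
$$s_i=\rho_i/N+(b_a-b_{c_a})+(w_a(s)-w_{c_a})\cdot\varphi(z(\xi_i,s_i)). \tag{15}$$
2. The interval $[b_a-L/N,\ b_a+L/N]$ lies in the open gap of the tilted problem.

The restriction $\sum\beta_i\le k_a-1$ in $Q_{k_a}$ expresses that $b_a$ is the largest optimal offset.

By Lemma 2 we may restrict $b_a$ to within $o(1)$ of $b_{c_a}$. By Lemmas 1 and 2, the right side of (15) is then $o(1)$ and has Lipschitz constant $o(1)$ in $s$. So (15) has a unique solution $s=o(1)$. It is Lipschitz in the parameters once the slices of the $Q_{k_a}$ and the signs of the $\rho_i$ are fixed.

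Since $h_a(s)=h_a(0)+o(1)$, the ends of the gap are within $o(1/N)$ of those for the tilt $(h_a(0),\ell_a)$. Write $G_a=G_a(\eta;h_a(0),\ell_a)$. With the other parameters fixed, the offsets satisfying condition 2 have measure between the two values
$$\prod_aN^{-1}\big(G_a-2L\pm o(1)\big)_+ . \tag{16}$$

**Jacobian.** Where condition 2 holds, the multipliers of $\eta$ are locally constant, so $w_a=C_ah_a+\text{const}$. For one window, eliminate $\beta_k$. The derivatives of the right side of (15) are $1$ with respect to $b$, $-C\varphi_i\cdot(\varphi_l-\varphi_k)$ with respect to $\beta_l$, and $1/N$ with respect to $\rho_i$. The parameters of the other window enter only through $\xi$ and $s$. Subtracting row $k$ from the earlier rows, we find that the map from the parameters to $(\xi,s)$ has absolute Jacobian
$$(1+o(1))\prod_aC_a^{k_a-1}N^{-j_a}D_a, \tag{17}$$
where $D_a$ is the determinant $D$ of the first $k_a$ points of window $a$.

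The points $z_1,\dots,z_d$ determine all parameters except $\beta$, and the possible $\beta$ form a convex set. By the area formula almost every fiber is finite, and hence has at most one element. For $k_a\ge2$, the slice $\sum\beta_i=0$ has lower dimension, so its image is null.

**Passage to the limit.** The area formula, with (14), (16), (17), and Lemma 5, shows that the expectation of $f$ is
$$\int f\ \ \mathbb E\Big[\prod_a(G_a-2L)_+;\ \eta\text{ good}\Big]\prod_a\frac{c_a^{k_a-1}D_a}{k_a!\,j_a!}\,d\nu_a^{k_a+j_a}\,d\beta\,d\rho\ +o(1). \tag{18}$$

Almost every point in this integral has $p>0$. Choose $\zeta_i$ close to the $i$th point, on the side of $\Gamma_a$ given by the sign of $\rho_i$. Among the first $k_a$ points, put exactly $\sum\beta_i$ on the negative side and the rest on the positive side. Then $\ell_a=\sum_it_a(\zeta_i)$ for each $a$.

By Lemmas 5 and 6, the expectation inside (18) is bounded and differs by $o(1)$, pointwise, from
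$$\gamma_N=\mathbb E\Big[\prod_a(G_a(S;0,0)-2L)_+;\ S\text{ good}\Big].$$
This number depends neither on the variables of integration nor on the sizes.

Take any subsequence along which $\gamma_N$ converges. By dominated convergence in (18), the law of the windows converges, for each choice of sizes, to one and the same constant times the law asserted in Proposition 1. No mass escapes to large sizes, by Lemma 4. For two values, no mass escapes to $\Gamma_1\cap\Gamma_2$, by the result for one value. The constant is therefore $1$. ∎

### A.4 Proof of Proposition 2

We may take $f\ge0$. Write $f_i=f(z_i,e_i/s)$ and $\bar f=\iint f\,d\nu\,d\rho$. Let $\eta=(z_3,\dots,z_N)$ have $q^\circ$ positive labels and untilted solution $\theta^\circ$.

By Lemma 1, $|w-w^\circ|=O(1/N)$. The offset $b$ lies between the order statistics of ranks $q^\circ-1$ and $q^\circ+3$ of the residuals of $\eta$. Applying Lemma 1 again to the tilts $(0,\ell)$, we get for good $\eta$
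$$|\theta-\theta^\circ|\le Y/N,\qquad Y=A+\sum_{\ell=-1}^{2}G(\eta;0,\ell).$$
The variable $Y$ depends only on $\eta$, and $\mathbb E[Y^2;\ \eta\text{ good}]$ is bounded by Lemma 5.

Suppose that $\Delta(\eta)\le\varepsilon_N/2$ and $Y\le\sqrt{Ns}$, an event whose probability tends to one. Then $\mathcal G$ holds for large $N$, and $e_\theta-e_{\theta^\circ}=o(s)$ uniformly. By (5), (6), and the uniform continuity of $f$,
$$s^{-1}\mathbb E[f_1\mid\eta]\to\bar f,\qquad s^{-2}\mathbb E[f_1f_2\mid\eta]\to\bar f^{\,2},$$
uniformly on this event.

For any other good $\eta$, inequality (5) bounds both quantities by $A(1+Y/(Ns))^2$. These samples contribute $o(1)$ in expectation. Samples $\eta$ that are not good do not occur on $\mathcal G$.

It follows that $\mathbf 1_{\mathcal G}(Ns)^{-1}\sum_if_i$ has mean tending to $\bar f$. Its second moment tends to $\bar f^{\,2}$, since the diagonal terms are $O(1/(Ns))$. ∎
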